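\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tL}{\tilde\Lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Col}{Col}

\title{Precise Dynamics of Single-Layer GAN Models Beyond One Pass:\\ A Scaling Limit for Samples Reused in Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

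\begin{document}
\maketitle

\begin{abstract}
A single-layer GAN with a multi-feature discriminator is a subspace learning algorithm whose training follows an ODE, with error $O(n^{-1/2})$ in dimension $n$, provided that every step sees a new real sample. We remove this proviso. Samples may be reused in any order chosen independently of the data, under a tail condition that covers any fixed number of epochs as well as sampling with replacement. The macroscopic state then follows an explicit deterministic system with memory. The error is still $O(n^{-1/2})$, in every $L^p$, and this rate is optimal. The noise need not be Gaussian and the weights need not be delocalized. Without reuse, the system reduces to the known ODE. With reuse, we show that the ODE fails from the start of the second epoch, by an amount that depends on the order of the samples. For the rank-one model sampled with replacement, we also find the exact threshold for the onset of learning.
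\end{abstract}

\section{Introduction}
Recovering a low-dimensional subspace from noisy high-dimensional samples is a basic task, and a single-layer Generative Adversarial Network (GAN) is one way to perform it. It is also one of the few adversarial systems whose training can be followed exactly. Wang, Hu and Lu \cite{whl} did this for a single-feature discriminator, and Bond and Do\u{g}an \cite{bd} for a multi-feature one. The main theorem of \cite{bd} (Theorem 4.3 there) states that, in dimension $n$, the matrix $M_k$ of overlaps between the true, generator and discriminator features satisfies
\begin{equation}\label{eq:old}
\max_{0\le k\le nT}\E\|M_k-M(k/n)\|\le C(T)/\sqrt n,
\end{equation}
where $M(t)$ solves an ordinary differential equation (ODE).

This theorem and its recent extension \cite{bd2} require an independent real sample at every step. Actual training makes many passes over one dataset; the Olivetti Faces experiment in \cite{bd} makes 500. The difference is not a small correction. When a sample returns, the discriminator has already moved in its direction, and this changes its output on that sample by an amount of order one. The martingale argument behind \eqref{eq:old} then breaks down, and so does the ODE.

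We prove a version of \eqref{eq:old} that allows reuse. The order of the samples need not be random or periodic, so there is no sampling noise to average over. The main new tool is a moment bound for long products of rank-one updates in which each sample may appear many times, at arbitrary positions.

The paper makes four contributions.
\begin{enumerate}
\item For every sample order with light-tailed usage counts, we show that $M_k$ stays within $O(n^{-1/2})$ of an explicit recursion, in every $L^p$, and that this rate is optimal (Theorem~\ref{thm:main}).
\item For cyclic passes, random reshuffling and sampling with replacement, we prove \eqref{eq:old} with a limit $M(t)$ that does not depend on $n$ (Theorem~\ref{thm:limit}).
\item We obtain the ODE theorems of \cite{bd,bd2} as the case of no reuse, without their Gaussian and delocalization assumptions and for three different ranks (Corollary~\ref{cor:ode}).
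\item In the rank-one model, we compute how training leaves the ODE in the second epoch, and we find the learning threshold on a finite dataset (Section~\ref{sec:finite}).
\end{enumerate}

\section{Related Work}
\subsection{Training dynamics for GANs}
The model and its macroscopic description are due to \cite{whl}, who used a method developed for online subspace estimation \cite{wel}. The multi-feature discriminator was analyzed in \cite{bd}. The closest result to ours is the ODE theorem of \cite{bd2}. It allows correlated and non-centered latent variables, and it specifies the normalization steps that we use below. All three GAN theorems assume fresh samples, Gaussian noise, and weights with entries of size $n^{-1/2}$.

\subsection{Training with reused samples}
Closed equations for a two-time correlation and a response come from dynamical mean-field theory \cite{sz,ck}. Deriving them by removing one sample is the cavity method \cite{mpv}. We use both ideas. Rigorous mean-field limits are known for gradient flow \cite{ccm} and for finitely many steps with batches of linear size \cite{gerbelot}.

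For small batches drawn independently at each step, Paquette et al.\ \cite{paquette} obtain a Volterra equation for least squares. The equation we meet in Appendix~\ref{app:finite} has the same structure. Fan and Wang \cite{fw} prove an asymptotic limit, driven by a Poisson process, for multi-index models. For shuffled least squares, \cite{lok} gives exact error dynamics with mini-batches, and \cite{desa} computes high-dimensional limits of the expected loss with Gaussian data. These works study a single minimizing player under particular sampling rules. Our theorem treats a constrained two-player game with an optimal error bound that is uniform over sample orders. Unlike \cite{fw}, it relies on the loss being quadratic in the sample.

\section{Background and problem formulation}
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $n$ is the only parameter that grows.

\subsection{True data model}
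The dataset consists of independent samples from the spiked covariance model
\[
y_i=Uc_i+\sqrt{\eta_T}\,a_i\in\R^n .
\]
Here $U\in\R^{n\times d_U}$ has orthonormal columns, $\Lambda=\E c_ic_i^T$, the vector $a_i$ is noise, and $\eta_T\ge0$.

\subsection{Sampling schedules}
Fix $T>0$ and let $K=\lfloor nT\rfloor$. A \emph{schedule} is a sequence $i_0,\dots,i_{K-1}$, and step $k$ uses the sample $y_{i_k}$. Let $N_i$ be the number of steps that use sample $i$. The \emph{history} at step $k$ is $\cH_k=\{l<k:i_l=i_k\}$.

For a dataset of $m=\alpha n$ samples there are three standard schedules. \emph{Cyclic} training repeats one ordering of the dataset. \emph{Reshuffling} draws a new uniform ordering for each epoch. \emph{Sampling with replacement} draws each $i_k$ independently and uniformly.

\subsection{Generative model and training procedure}
The generator $V_k\in\R^{n\times d_V}$ produces a new fake sample $\tilde y_k=V_k\tilde c_k+\sqrt{\eta_G}\,\tilde a_k$ at each step, where $\tL=\E\tilde c_k\tilde c_k^T$ and $\eta_G\ge0$. The discriminator $W_k\in\R^{n\times d_W}$ ascends the loss $\frac12\|W^Ty\|^2-\frac12\|W^T\tilde y\|^2$, and the generator descends it. As in \cite{bd2}, the infinitely strong regularizer of \cite{bd} is implemented by normalization. With learning rates $\tau,\tilde\tau>0$,
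\begin{equation}\label{eq:sgd}
\begin{aligned}
V_{k+1}&=\Col\Big(V_k+\frac{\tilde\tau}{n}W_kW_k^T\tilde y_k\tilde c_k^T\Big),\\
W_{k+1}&=\Pol(\mathsf D_kW_k),\qquad \mathsf D_k=I+\frac\tau n\big(y_{i_k}y_{i_k}^T-\tilde y_k\tilde y_k^T\big).
\end{aligned}
\end{equation}
The map $\Col$ rescales each column to unit length, and $\Pol(A)=A(A^TA)^{-1/2}$. Where either is undefined, it may return any matrix satisfying its constraint.

\section{Development of the limiting equations}
Let $D=d_U+d_V+d_W$. The first definition is that of \cite{whl,bd}, and the second adds the memory that reuse requires.

\begin{definition}
The \emph{microscopic state} is $X_k=[U,V_k,W_k]\in\R^{n\times D}$. The \emph{macroscopic state} is
\[
M_k=X_k^TX_k=\begin{bmatrix}I&P_k&Q_k\\P_k^T&S_k&R_k\\Q_k^T&R_k^T&Z_k\end{bmatrix}.
\]
A matrix of this shape is \emph{feasible} if it is positive semidefinite, $\diag S=I$ and $Z=I$.
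\end{definition}

\begin{definition}
A \emph{two-time state} is a pair of $D\times D$ matrix functions $G(s,t)$, $M(s,t)$ of integer or real times $s\le t$, with $G(t,t)=I$ and $M(t):=M(t,t)$ symmetric. We put $M(t,s)=M(s,t)^T$.
\end{definition}

The matrix $M(s,t)$ stands for $X_s^TX_t$. The matrix $G(s,t)$ is the response at time $t$ to a perturbation of the weights, in a generic direction, at time $s$.

\subsection{Macroscopic dynamics}
We work under the following assumptions.
\begin{enumerate}
\item[(A.1)] The $c_i$ are i.i.d., as are the $\tilde c_k$. Their laws are fixed and have finite moments of all orders.
\item[(A.2)] The entries of the $a_i$ are i.i.d.\ from a fixed sub-Gaussian law with mean $0$ and variance $1$, and likewise for the $\tilde a_k$. The four families $c,\tilde c,a,\tilde a$ and the state $X_0$ are mutually independent.
\item[(A.3)] $M_0$ is feasible, and $M_0^*$ is a deterministic feasible matrix.
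\item[(A.4)] The schedule is deterministic, and $\frac1n\sum_{k<K}b^{N_{i_k}}\le\kappa(b)$ for every $b\ge1$, where the finite function $\kappa$ does not depend on $n$.
\end{enumerate}
Assumption (A.4) says nothing about the order of the samples. It holds whenever the $N_i$ are bounded, and with high probability under sampling with replacement (Appendix~\ref{app:limit}). A random schedule that is independent of everything else is covered by conditioning.

Put $\beta=\tau\eta_T$, $J=\diag(0,0,I)$ and $\Lambda_0=\diag(\Lambda,0,0)$. Take a two-time state and a finite set of times $\cH$, and write $\cH[t]=\{u\in\cH:u<t\}\cup\{t\}$. Define $\Gamma(t,t)=I$ and
\begin{align}
\Gamma(u,t)&=\beta\sum_{v\in\cH,\ u\le v<t}\Gamma(u,v)\,J\,G(v,t)\qquad(u\in\cH,\ u<t),\label{eq:Gamma}\\
F_\cH(s,t)&=\sum_{u\in\cH[s]}\sum_{v\in\cH[t]}\Gamma(u,s)^T\big(\eta_TM(u,v)+M(u)\Lambda_0M(v)\big)\Gamma(v,t).\label{eq:F}
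\end{align}
We will see that $F_\cH(s,t)$ plays the role of $\E[X_s^Tyy^TX_t]$ for a sample $y$ used at the times in $\cH$. With $R$ the $(V,W)$ block of $M(t)$ and $L=-\diag(RR^T\tL)$, let
\[
B=\begin{bmatrix}0&0&0\\0&\tilde\tau L&-\tau\tL R\\0&\tilde\tau R^T\tL&-\tau\eta_GI\end{bmatrix},\qquad
\begin{aligned}
\tilde F&=\diag(0,0,R^T\tL R+\eta_GI),\\
H&=\tau\big(1-\tfrac{\tau\eta_G}{2}\big)\tilde F-\tau\big(1+\tfrac\beta2\big)JF_\cH(t,t)J,
\end{aligned}
\]
and $A=B+H$. The three drifts are
\begin{equation}\label{eq:drift}
\begin{aligned}
\phi_1(s,t;\cH)&=G(s,t)A+\beta\sum_{u\in\cH[t],\ u\ge s}G(s,u)\Gamma(u,t)J,\\
\phi_2(s,t;\cH)&=M(s,t)A+\tau F_\cH(s,t)J,\\
\phi_3(t;\cH)&=\phi_2(t,t;\cH)+\phi_2(t,t;\cH)^T+\tau^2\big(\eta_TJF_\cH(t,t)J+\eta_G\tilde F\big).
\end{aligned}
\end{equation}
They define a two-time state $(\bar G,\bar M)$ on the integers by an explicit recursion. Write $\bar M_k=\bar M(k,k)$, start from $\bar M_0=M_0^*$, and for $l\le k<K$ set
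\begin{equation}\label{eq:rec}
\begin{aligned}
\bar G(l,k+1)&=\bar G(l,k)+\tfrac1n\phi_1(l,k;\cH_k),\\
\bar M(l,k+1)&=\bar M(l,k)+\tfrac1n\phi_2(l,k;\cH_k),\\
\bar M_{k+1}&=\bar M_k+\tfrac1n\phi_3(k;\cH_k).
\end{aligned}
\end{equation}
When $Z=I$, the $(W,W)$ block of $\phi_2(t,t;\cH)$ equals that of $-\frac{\tau^2}{2}(\eta_TF_\cH(t,t)+\eta_G\tilde F)$. Hence $\bar Z_k=I$ for all $k$.

\begin{theorem}\label{thm:main}
Fix $T>0$ and $p\ge1$, and assume (A.1)--(A.4). There are constants $C,n_0$ such that for $n\ge n_0$ the arrays $\bar G,\bar M$ are bounded by $C$, and
\[
\max_{0\le k\le nT}\big(\E\|M_k-\bar M_k\|^p\big)^{1/p}\le\frac C{\sqrt n}+C\big(\E\|M_0-M_0^*\|^p\big)^{1/p}.
\]
The constants do not depend on $X_0$ or $M_0^*$, and they depend on the schedule only through $\kappa$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

The rate cannot be improved for any schedule. To see this, take all ranks equal to one, $\eta_T=\eta_G=0$, standard Gaussian $c_i$, $P_0=R_0=0$ and a fixed $Q_0\in(0,1)$. Then $W_k^T\tilde y_k=0$ at every step, so
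\[
\log\frac{Q_K}{\sqrt{1-Q_K^2}}=\log\frac{Q_0}{\sqrt{1-Q_0^2}}+\sum_iN_i\log\Big(1+\frac{\tau c_i^2}{n}\Big).
\]
By (A.4), the sum has bounded mean and variance of exact order $1/n$, and it satisfies Lyapunov's central limit theorem. Thus $\inf_x\E|Q_K-x|$ is at least a constant times $n^{-1/2}$.

\subsection{Continuous-time limit}
For each standard schedule, let $\langle\cdot\rangle_t$ denote the average over the following history $\cH\subset[0,t)$.
\begin{itemize}
\item Cyclic: the set $\{t-\alpha,t-2\alpha,\dots\}\cap[0,t)$.
\item Reshuffling: one independent uniform point in each interval $[j\alpha,(j+1)\alpha)$, $0\le j<\lfloor t/\alpha\rfloor$.
\item With replacement: a Poisson process of rate $1/\alpha$ on $[0,t)$.
\end{itemize}

\begin{theorem}\label{thm:limit}
Fix $\alpha>0$, a feasible $M_0^*$ and one of the three schedules. The system
\begin{equation}\label{eq:cont}
\begin{gathered}
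G(s,t)=I+\int_s^t\langle\phi_1(s,u;\cH)\rangle_u\,du,\qquad
M(s,t)=M(s)+\int_s^t\langle\phi_2(s,u;\cH)\rangle_u\,du,\\
M(t)=M_0^*+\int_0^t\langle\phi_3(u;\cH)\rangle_u\,du
\end{gathered}
\end{equation}
has a unique locally bounded solution on $0\le s\le t<\infty$. Train with this schedule on $m=\alpha n$ samples, and assume (A.1)--(A.3) and $\E\|M_0-M_0^*\|=O(n^{-1/2})$. Then for every $T>0$,
\[
\max_{0\le k\le nT}\E\|M_k-M(k/n)\|\le C(T)/\sqrt n .
\]
\end{theorem}

This is proved in Appendix~\ref{app:limit}.

\subsection{Recovering the ODE}
For a new sample, $F_\emptyset(t,t)=\eta_TM(t)+M(t)\Lambda_0M(t)$. The equation $\dot M=\phi_3(t;\emptyset)$ is therefore closed. Its blocks are $\dot Z=0$ and
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot P&=\tilde\tau(QR^T\tL+PL),\qquad \dot Q=\tau(\Lambda Q-P\tL R+QH^\circ),\\
\dot R&=\tau(P^T\Lambda Q-S\tL R+RH^\circ)+\tilde\tau(\tL+L)R,\\
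\dot S&=\tilde\tau(RR^T\tL+\tL RR^T+SL+LS),
\end{aligned}
\end{equation}
where
\[
H^\circ=\big(1-\tfrac{\tau\eta_G}2\big)R^T\tL R-\big(1+\tfrac{\tau\eta_T}2\big)Q^T\Lambda Q-\lambda_0I,\qquad \lambda_0=\tfrac\tau2(\eta_T^2+\eta_G^2).
\]
This is the ODE of \cite{bd,bd2}. In \cite{bd} the factor $H^\circ$ is printed to the left of $Q$ and $R$; the order above agrees with \cite{bd2}.

\begin{corollary}\label{cor:ode}
Assume (A.1)--(A.3) and $\E\|M_0-M_0^*\|=O(n^{-1/2})$. Suppose that the $N_i$ are bounded and that at most $\rho n$ steps use a sample seen before. Then the solution $M^\circ$ of \eqref{eq:ode} started at $M_0^*$ satisfies
\[
\max_{k\le nT}\E\|M_k-M^\circ(k/n)\|\le C(n^{-1/2}+\rho).
\]
\end{corollary}
\begin{proof}
With empty histories, the last line of \eqref{eq:rec} is Euler's method for the polynomial system \eqref{eq:ode}. It is bounded by Theorem~\ref{thm:main}, so it stays within $C/n$ of $M^\circ$. The recursion for the given schedule is also bounded, and it uses the same drifts at all but $\rho n$ steps. By Gr\"onwall's inequality the two recursions differ by $O(\rho)$. Now apply Theorem~\ref{thm:main}.
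\end{proof}

The case $\rho=0$ is \eqref{eq:old}.

\section{Subspace learning from a finite dataset}\label{sec:finite}
In this section all ranks equal one, $\Lambda=\lambda>0$ and $\eta_T>0$. We write $Q(t;q)$ for the discriminator's overlap with $U$ in the solution of \eqref{eq:cont} started from $P=R=0$, $Q=q$. The proofs are in Appendix~\ref{app:finite}.

\subsection{The second epoch}
We start at a stationary point of the ODE, so that any motion is caused by reuse.

\begin{proposition}\label{prop:epoch}
Let $\lambda\ge2\lambda_0$, and define $q\in(0,1)$ by $(1+\beta/2)\lambda q^2=\lambda-\lambda_0$. For cyclic training and for reshuffling, $Q(t;q)=q$ on $[0,\alpha]$. The right derivative at $t=\alpha$ is $-\tau\beta q(h_1x_1+h_2x_2)<0$, where
\begin{gather*}
h_1=(\lambda+\eta_T)\Big(1-\frac{2\lambda_0}\lambda\Big),\qquad h_2=\Big(1+\frac\beta2\Big)\big(2\eta_T(1-q^2)+\beta(\lambda q^2+\eta_T)\big),\\
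x_j=e^{-j\tau\lambda\alpha}\quad\text{(cyclic)},\qquad x_j=\frac{1-e^{-j\tau\lambda\alpha}}{j\tau\lambda\alpha}\quad\text{(reshuffling)}.
\end{gather*}
\end{proposition}

Hence the term $\rho$ in Corollary~\ref{cor:ode} is needed. The order also matters. For large $\alpha$, overlap is initially lost at a rate of order $1/\alpha$ under reshuffling, but at an exponentially small rate under cyclic training.

\subsection{The learning threshold}
The function $\chi(t)=\lim_{q\to0}Q(t;q)/q$ measures how much a small initial overlap is amplified. We say that \emph{learning starts} if $\liminf_{t\to\infty}t^{-1}\log\chi(t)>0$. For the ODE, this happens exactly when $\lambda>\lambda_0$ \cite{whl,bd2}.

\begin{theorem}\label{thm:threshold}
Under sampling with replacement, learning starts if and only if $\alpha\lambda^2>\eta_T^2$ and the largest eigenvalue of
\begin{equation}\label{eq:thr}
\frac{\tau}{2\lambda}\begin{bmatrix}\eta_G^2\big(1+\frac{\eta_T}{\alpha\lambda}\big)^{-1}&\eta_G\eta_T\\[2pt]\eta_G\eta_T&\eta_T^2\big(1+\frac{\lambda+\eta_T}{\alpha\lambda}\big)\end{bmatrix}
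\end{equation}
is less than one.
\end{theorem}

As $\alpha\to\infty$, this eigenvalue tends to $\lambda_0/\lambda$, which gives the one-pass criterion. As $\tau\to0$, only the condition $\alpha\lambda^2>\eta_T^2$ remains, and this is the detection threshold of PCA on the same dataset \cite{bbp}.

\section{Conclusion}
The $n^{-1/2}$ scaling limit of the multi-feature GAN survives the reuse of samples in arbitrary order, once the ODE is replaced by equations with memory. These equations distinguish cyclic training from reshuffling, and they determine how much data is needed for learning to start. Our results are for fixed ranks, a fixed horizon, a quadratic discriminator and schedules that do not look at the data. In particular, Theorem~\ref{thm:threshold} takes $n\to\infty$ before $t\to\infty$. We leave open the corresponding thresholds for the two shuffled schedules.

\appendix
\section{Proof of main theorem}\label{app:main}
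We first bound products of real-sample updates. We then freeze the coefficients at the values given by \eqref{eq:rec} and solve the resulting linear system by removing one sample at a time. Finally we compare the GAN with this linear system, using only the randomness of the fake samples.

\subsection{Conventions}
Until the last paragraph of this appendix, $X_0$ is deterministic and $M_0^*=M_0$. Unused samples are discarded. We replace $c_i$ by $c_i1\{\|c_i\|^2\le n\}$. This changes the bounded process $M_k$ with probability $O(n^{-p})$ for every $p$. It changes $\E c_ic_i^T$ by $O(1/n)$, which is absorbed in the error terms below.

We write $Y=O_*(\varepsilon)$ if $\|Y\|_{L^p}\le C_p\varepsilon$ for every $p$, uniformly in all indices. A bound on an event refers to the quantity multiplied by the indicator of that event. The symbol $w_i$ stands for $b^{N_i}$, where the constant $b$ may change from line to line and may depend on $p$. By (A.4),
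\[
\sum_iw_i\le\sum_kw_{i_k}\le Cn,\qquad N_i\le C\log n,\qquad w_i\le C_\varepsilon n^\varepsilon\quad\text{for all }\varepsilon>0 .
\]

We use the following standard facts. For a deterministic vector $z$ and matrix $E$, the Khintchine and Hanson--Wright inequalities give
\begin{equation}\label{eq:hw}
y_i^Tz=O_*(\|z\|),\qquad y_i^TEy_i-\eta_T\tr E=O_*(\|E\|).
\end{equation}
The same holds for $\tilde a_k$, with $1$ in place of $\eta_T$. Also $\E[\|y_i\|^j\mid c_i]\le(C\sqrt n)^j$ for $j\le n$. For martingale differences $d_j$ in a Hilbert space and $p\ge2$, Burkholder's inequality gives $\|\sum_jd_j\|_{L^p}^2\le C_p\sum_j\|d_j\|_{L^p}^2$.

Each drift in \eqref{eq:drift} is a polynomial of degree $O(1+|\cH|)$ in the values of the state at times up to $t$. Its coefficients have absolute sum at most $C^{1+|\cH|}$. This gives the following property.
\begin{itemize}
\item[(L)] On two-time states bounded by a given constant, each drift is bounded by $b^{1+|\cH|}$. It is also Lipschitz with constant $b^{1+|\cH|}$ for the supremum norm over times up to $t$.
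\end{itemize}

\subsection{Products with repeated samples}
We consider linear operators on $\R^{n\times D}$ with the Frobenius inner product. A \emph{letter of sample $i$} is an operator
\[
X\mapsto X+\tfrac\tau ny_iy_i^TXJ',
\]
where $J'$ is deterministic and $\|J'\|_{\rm op}\le2$. A \emph{fixed letter} is any deterministic operator. A \emph{word} $\Phi$ is a product of letters, and its \emph{weight} is the product of the operator norms of its fixed letters. The adjoint of a word is a word of the same weight.

A \emph{bracket} is a number $\langle X',\Phi X\rangle$ with deterministic \emph{ends} $X,X'$. Its weight is $\|X\|\|X'\|$ times that of $\Phi$. Below, $e,e'$ are coordinate row vectors in $\R^D$, and $\epsilon_1,\dots,\epsilon_n$ are the coordinate column vectors in $\R^n$.

\begin{lemma}\label{lem:words}
Let $\Pi$ be a product of any number of brackets of weight at most one. Suppose that it contains altogether at most $\nu_i\le n^{1/4}/2$ letters of sample $i$. Then
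\[
|\E\Pi|\le\exp\Big(\frac1n\sum_{i:\nu_i\ge1}b_0^{\nu_i}\Big),
\]
where $b_0$ depends only on $\tau,\eta_T,D$ and the laws in (A.1)--(A.2).
\end{lemma}
\begin{proof}
We use induction on the number of samples with $\nu_i\ge1$. If there are none, the claim is clear. By rescaling, we may assume that all ends and fixed letters have norm at most one. Pick a sample $y=y_i=Uc+\sqrt{\eta_T}a$, and let $\Upsilon$ be the claimed bound with this sample left out.

Each letter of $y$ is the identity plus at most $D^2$ rank-one operators $X\mapsto\langle ye,X\rangle\,ye'$, with coefficients of size at most $2\tau/n$. Multiply out. The term without rank-one operators has expectation at most $\Upsilon$ in absolute value.

Consider a term with $s\ge1$ rank-one operators. Apart from a coefficient of size at most $(2\tau/n)^s$, it is a product of brackets with no letters of $y$, in which $2s$ ends contain $y$. Call these ends \emph{slots}. Averaging over the other samples gives $\varphi(y,\dots,y)$, where $\varphi$ is multilinear. By induction,
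\[
|\varphi(z_1,\dots,z_{2s})|\le\Upsilon\prod_j\|z_j\|.
\]
Call a slot \emph{anchored} if it is the only slot in its bracket. The outermost cut in any word that has been cut produces such a slot. We claim that
\begin{equation}\label{eq:gain}
|\E\varphi(y,\dots,y)|\le\Upsilon C^sn^{s-1}.
\end{equation}

Condition on $c$. The first cumulant of $y$ is then $Uc$. For $r\ge2$, its $r$th cumulant tensor is $\sum_x\epsilon_x^{\otimes r}$ times a scalar of size at most $(Cr)^r$, by Cauchy's estimate for the logarithmic moment generating function. Fix an anchored slot. The moment--cumulant recursion writes the conditional expectation of $\varphi$ as a sum over the sets of slots that contain it. In each term, the cumulant tensor fills that set and $y$ fills the other slots.

Filling a set of size $r$ leaves a form of the same kind in the other slots, or an average of such forms, multiplied by a factor that we now bound.
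\begin{itemize}
\item For $r=1$, the factor is $\|c\|$.
\item For $r=2$, it is $\eta_T$. Indeed, the two slots lie in different brackets, because one of them is anchored. After taking adjoints if necessary, the sum over $x$ joins them into a single bracket:
\[
\sum_x\langle X',\Phi[\epsilon_xe]\rangle\langle\epsilon_xe',\Phi'X\rangle=\big\langle X',\Phi[(\Phi'X)e'^Te]\big\rangle .
\]
This adds one fixed letter of norm one and no sample letters.
\item For $r\ge3$, we treat each $x$ separately, and the factor is at most $n(Cr)^r$.
\end{itemize}
Divide the factor by $n^{r/2}$. The ratio is at most $C(1+\|c\|)n^{-1/2}$ for $r\in\{1,3\}$. For every other $r$ it is at most $C^r/n$, because $r\le2s\le n^{1/4}$.

If $r\in\{1,3\}$, an odd number of slots remains. One of them is therefore anchored, and we apply the recursion once more. In every case the product of the ratios is at most $C^s(1+\|c\|)^2/n$. There are at most $4^{2s}$ terms. We bound each remaining form by the induction hypothesis and use $\E[\|y\|^j\mid c]\le(C\sqrt n)^j$. Averaging over $c$ proves \eqref{eq:gain}.

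Summing over all terms,
\[
|\E\Pi|\le\Upsilon\Big(1+\frac1n\sum_{s\ge1}\binom{\nu_i}{s}(2\tau D^2C)^s\Big)\le\Upsilon\exp(b_0^{\nu_i}/n).\qedhere
\]
\end{proof}

Call a word \emph{admissible} if its weight is $O(1)$ and it has $O(N_i)$ letters of each sample $i$, uniformly in $i$. Let $\Phi^{(i)}$ be the word obtained by deleting the letters of sample $i$.

\begin{lemma}\label{lem:conc}
Let $\Phi$ be admissible, and let $X,X'$ be deterministic with bounded norms.
\begin{enumerate}
\item[(a)] $\Phi X=O_*(1)$, $\|\Phi\|_{\rm HS}=O_*(\sqrt n)$, and $\|\Phi\|_{\rm op}=O_*(n^\varepsilon)$ for every $\varepsilon>0$. Moreover $\Phi[y_ie]=O_*(w_i\sqrt n)$.
\item[(b)] $\langle X',(\Phi-\Phi^{(i)})X\rangle=O_*(w_i/n)$ and $\langle X',\Phi X\rangle-\E\langle X',\Phi X\rangle=O_*(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that every fixed letter has norm at most one.

(a) Apply Lemma~\ref{lem:words} and (A.4) to $\langle X,\Phi^*\Phi X\rangle^p$. This gives the first bound, and summing over a basis gives the second. The lemma also gives $\E\|\Phi\|_{\rm op}^{2p}\le\E\tr(\Phi^*\Phi)^p\le C_pn$ for every integer $p$, which implies the third. For the last bound, condition on $y_i$. Its letters become fixed letters of norm at most $1+2\tau\|y_i\|^2/n$. Apply the first bound and then average over $y_i$.

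(b) Expand the letters of sample $i$ as in the previous proof. There are at most $w_i$ terms. A term with $s\ge1$ rank-one operators is a coefficient of size at most $(2\tau/n)^s$, times two brackets with one slot, times $s-1$ brackets with two slots. The first two brackets are $O_*(1)$ by \eqref{eq:hw} and (a). The product of the others is $O_*(C^sn^{s-1})$, by Lemma~\ref{lem:words} applied to its even powers conditionally on $y_i$. H\"older's inequality gives the first claim.

It follows that the Doob martingale of $\langle X',\Phi X\rangle$ over the samples has increments $O_*(w_i/n)$. Since $\sum_iw_i^2\le Cn$, Burkholder's inequality gives the second claim.
\end{proof}

\subsection{The linear system}
Let $B_k,\tilde F_k,H_k$ be the matrices used at step $k$ of \eqref{eq:rec}. We argue by induction on a time $k_*\le K$. For a constant $\Omega$ to be chosen later, assume that for all $l\le k<k_*$,
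\begin{equation}\label{eq:boot}
\|\bar G(l,k)\|,\ \|\bar M(l,k)\|\le\Omega,\qquad\|\bar M_k\|\le2D,\qquad F_{\cH_k}(k,k)\succeq-I .
\end{equation}
All times below are at most $k_*$, and no constant depends on $k_*$. The constants $C_0$ and $C_1$ do not depend on $\Omega$ either.

By \eqref{eq:boot} and (L), for $k<k_*$ we have $\|B_k\|,\|\tilde F_k\|\le C_0$. The matrix $H_k$ is symmetric, with $H_k\preceq C_0I$ and $\|H_k\|\le w_{i_k}=o(n)$. For large $n$, both $I+B_k/n$ and $I+H_k/n$ therefore have operator norm at most $1+C_0/n$. Define
\begin{gather*}
\mathcal A_kX=\Big[X\Big(I+\frac{B_k}n\Big)+\frac\tau ny_{i_k}y_{i_k}^TXJ\Big]\Big(I+\frac{H_k}n\Big),\\
\Psi_{l,k}=\mathcal A_{k-1}\cdots\mathcal A_l,\qquad\Psi'_{l,k}X=\Psi_{l+1,k}\big[X(I+H_l/n)\big].
\end{gather*}
The map $\mathcal A_k$ is a sample letter with $J'=J_k:=J(I+B_k/n)^{-1}$, followed by two fixed letters. So $\Psi_{l,k}$ and $\Psi'_{l,k}$ are admissible, with weight at most $e^{2C_0T}$.

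Let $\omega_l\in\R^{n\times D}$ be independent of each other and of the samples, with i.i.d.\ rows of law $\mathcal N(0,\tau^2\eta_G\tilde F_l/n^2)$. Set
\[
Y_k=\Psi_{0,k}X_0+\sum_{l<k}\Psi'_{l,k}\omega_l,\qquad\mu(l,k)=\E Y_l^TY_k .
\]
Define the $D\times D$ matrix $g(l,k)$ by $e\,g(l,k)=\frac1n\sum_x\E\,\epsilon_x^T\Psi_{l,k}[\epsilon_xe]$.

After averaging over $\omega$, each entry of $Y_l^TY_k$ is a linear combination of brackets of bounded weight, with coefficients of bounded absolute sum. Lemma~\ref{lem:words} thus gives $\|g(l,k)\|,\|\mu(l,k)\|\le C_1$.

\begin{lemma}\label{lem:cavity}
For $l\le k\le k_*$,
\[
\|g(l,k)-\bar G(l,k)\|+\|\mu(l,k)-\bar M(l,k)\|\le C/\sqrt n .
\]
Moreover, if $\cV$ is the set of steps that use sample $i$, then
\[
y_i^T\Psi_{0,k}X_0=O_*(w_i),\qquad\E[Y_k^Ty_iy_i^TY_k]=F_\cV(k,k)+O(w_i/\sqrt n).
\]
\end{lemma}
\begin{proof}
Write $y=y_i$. Define $D\times D$ matrices $\Theta$ and $\Xi$ by
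\[
e\,\Theta(l,k)=\tfrac1ny^T\Psi^{(i)}_{l,k}[ye],\qquad e\,\Xi(l,k)=\tfrac1ny^T\Psi_{l,k}[ye].
\]
Each entry of $\Theta$ is $y^TEy/n$ for an $n\times n$ block $E$ of $\Psi^{(i)}_{l,k}$, which is independent of $y$. By \eqref{eq:hw} and Lemma~\ref{lem:conc}(a), it equals $\eta_T\tr E/n+O_*(n^{-1/2})$. Lemma~\ref{lem:conc}(b) lets us restore sample $i$ in the normalized trace and replace that trace by its mean. Hence
\begin{equation}\label{eq:Theta}
\Theta(l,k)=\eta_Tg(l,k)+O_*(n^{-1/2}).
\end{equation}

Let $f_k=y^TY_k$ and $\xi_k=y^TY_k^{(i)}$, where $Y^{(i)}$ is built from the words with sample $i$ deleted. Given the real samples, $Y_k^{(i)}$ is Gaussian, so Lemma~\ref{lem:conc}(a) gives $Y_k^{(i)}=O_*(1)$. By \eqref{eq:hw}, $\xi_k=O_*(1)$. The telescoping identity
\[
\Psi_{l,k}X=\Psi_{l,k}^{(i)}X+\frac\tau n\sum_{j\in\cV,\ l\le j<k}\Psi^{(i)}_{j,k}\big[y\,(y^T\Psi_{l,j}X)J_j\big]
\]
yields the exact relations
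\[
f_k=\xi_k+\tau\sum_{j\in\cV,\ j<k}f_jJ_j\Theta(j,k),\qquad
\Xi(l,k)=\Theta(l,k)+\tau\sum_{j\in\cV,\ l\le j<k}\Xi(l,j)J_j\Theta(j,k).
\]
Iterating either relation gives at most $2^{N_i}$ products, indexed by increasing chains in $\cV$. The factors $\Theta$ in one product belong to disjoint time intervals. So any run of consecutive factors is $O_*(w_i)$, by Lemma~\ref{lem:words} conditionally on $y$. Replace the factors one at a time, using \eqref{eq:Theta}, $J_j=J+O(1/n)$ and H\"older's inequality with three random factors. With $\Gamma^g$ defined by \eqref{eq:Gamma} for the response $g$, this gives
\begin{equation}\label{eq:cav}
\begin{aligned}
f_k&=\sum_{u\in\cV[k]}\xi_u\Gamma^g(u,k)+O_*(w_in^{-1/2}),\\
\Xi(l,k)&=\eta_T\sum_{u\in\cV[k],\ u\ge l}g(l,u)\Gamma^g(u,k)+O_*(w_in^{-1/2}).
\end{aligned}
\end{equation}
In particular $f_k=O_*(w_i)$. The same argument without the $\omega_l$ gives $y^T\Psi_{0,k}X_0=O_*(w_i)$.

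Next let $\Sigma=\E yy^T=\eta_TI+U(\Lambda+O(1/n))U^T$. By independence and Lemma~\ref{lem:conc}(b),
\[
\E\xi_u^T\xi_v=\E\,Y_u^{(i)T}\Sigma Y_v^{(i)}=\E\,Y_u^T\Sigma Y_v+O(w_i/n).
\]
The first block column of $Y_u$ is $U$, so $\E U^TY_u$ is the first block row of $\mu(u,u)$. Also $U^TY_u-\E U^TY_u=O_*(n^{-1/2})$. For the contribution of $X_0$ this is Lemma~\ref{lem:conc}(b). The contributions of the $\omega_l$ are conditionally independent and centered, and each is $O_*(1/n)$ by Lemma~\ref{lem:conc}(a) applied to the adjoint. Therefore
\[
\E\xi_u^T\xi_v=\eta_T\mu(u,v)+\mu(u,u)\Lambda_0\mu(v,v)+O(n^{-1/2}).
\]
Together with \eqref{eq:cav}, this shows that
\begin{equation}\label{eq:ff}
\E f_l^Tf_k=F^{g,\mu}_\cV(l,k)+O(w_in^{-1/2}),
\end{equation}
where the superscript means that \eqref{eq:F} is evaluated at $(g,\mu)$.

Now take $k<k_*$ and $i=i_k$, so that $\cV[l]=\cH_k[l]$ for $l\le k$. By definition,
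\begin{align*}
g(l,k+1)&=\big[g(l,k)(I+B_k/n)+\tfrac\tau n\E\,\Xi(l,k)J\big](I+H_k/n),\\
Y_{k+1}&=\big[Y_k(I+B_k/n)+\tfrac\tau nyf_kJ+\omega_k\big](I+H_k/n).
\end{align*}
Expand $\E Y_l^TY_{k+1}$ and $\E Y_{k+1}^TY_{k+1}$. Use \eqref{eq:cav}, \eqref{eq:ff}, $\|y\|^2/n=\eta_T+O_*(n^{-1/2})$ and $\E\omega_k^T\omega_k=\tau^2\eta_G\tilde F_k/n$. We find that $(g,\mu)$ obeys \eqref{eq:rec}, with $A$ and $\tilde F$ frozen at $B_k+H_k$ and $\tilde F_k$, up to an error $O(w_{i_k}n^{-3/2})$ at step $k$.

Let $\varepsilon_k$ be the largest difference between $(g,\mu)$ and $(\bar G,\bar M)$ up to time $k$. Then $\varepsilon_0=0$, and as in (L),
\[
\varepsilon_{k+1}\le(1+w_{i_k}/n)\varepsilon_k+w_{i_k}n^{-3/2}.
\]
Since $\sum_kw_{i_k}\le Cn$, we get $\varepsilon_{k_*}\le C/\sqrt n$. The last assertion follows from this and \eqref{eq:ff}.
\end{proof}

\subsection{Comparison with the GAN}
The normalization of $W_k$ involves the reused samples, so we replace it by a deterministic one. Identifying $H_k$ with its last diagonal block, put
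\[
W'_0=W_0,\qquad W'_{k+1}=\mathsf D_kW'_k(I+H_k/n).
\]
Let $X'_k=[U,V_k,W'_k]$, and let $M'_k=X_k'^TX'_k$, with blocks $R'_k$, $Z'_k$ and so on. Let $\sigma$ be the first $k\le k_*$ with $\|M'_k-\bar M_k\|>n^{-1/4}$, and let $\sigma=\infty$ if there is none. Put $\delta_k=\|M'_k-\bar M_k\|1\{k\le\sigma\}$.

For $k<\sigma$, the matrix $Z'_k$ is close to $\bar Z_k=I$. By induction, $W'_k$ and $W_k$ then have the same column space, so $W_kW_k^T=W'_kZ_k'^{-1}W_k'^T$.

\begin{lemma}\label{lem:compare}
For $k\le k_*$ we have $\delta_k=O_*(n^{-1/2})$, and $y_i^TX'_k=O_*(w_i)$ on $\{k\le\sigma\}$. Moreover $\mathbb P(\sigma<\infty)=O(n^{-p})$ for every $p$.
\end{lemma}
\begin{proof}
Let $\E_k$ be the conditional expectation given all real samples and the fake samples before step $k$. Every word is measurable with respect to this information.

\emph{Step 1: one update.} For a unit vector $v$ and any $z$,
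\[
\|\Col(v+z)-v-(I-vv^T)z\|\le C\|z\|^2 .
\]
So for $k<\sigma$, up to an error $r_k=O_*(n^{-2})$, the fake sample changes $X'_k$ by
\[
\frac1n\Big[\,0,\ \ \tilde\tau\big(W'_kZ_k'^{-1}\tilde h\tilde c_k^T-V_k\diag(R'_kZ_k'^{-1}\tilde h\tilde c_k^T)\big),\ \ -\tau\tilde y_k\tilde h^T\Big],\qquad\tilde h=W_k'^T\tilde y_k .
\]
Since $\E_k\tilde h\tilde c_k^T=R_k'^T\tL$ and $\E_k\tilde y_k\tilde h^T=V_k\tL R'_k+\eta_GW'_k$, the conditional mean of this matrix is $\frac1nX'_k(B_k+\Delta_k)$, with $\|\Delta_k\|\le C\delta_k$. Call its centered part $\zeta_k$. Then
\begin{equation}\label{eq:step}
X'_{k+1}=\mathcal A_kX'_k+\big(\zeta_k+\tfrac1nX'_k\Delta_k+r_k\big)(I+H_k/n).
\end{equation}
We can write
\[
\zeta_k=-\tfrac{\tau\sqrt{\eta_G}}n\,\tilde a_k\tilde f_k+\tfrac1nX'_k\mathsf R_k,\qquad\tilde f_k=\tilde y_k^TX'_kJ,
\]
where $\tilde f_k$ and the $D\times D$ matrix $\mathsf R_k$ have bounded conditional moments. Set $\zeta_k=0$ for $k\ge\sigma$.

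For any $X$ known at step $k$, the conditional $L^p$ norm of $\langle X,\zeta_k\rangle$ is at most $C_p\|X\|/n$. Summing over a basis shows that $\Phi\zeta_k$ has conditional $L^p$ norm at most $C_p\|\Phi\|_{\rm HS}/n$. Thus $\Phi\zeta_k=O_*(n^{-1/2})$ for admissible $\Phi$.

Let $\cQ$ be admissible, with $n\times n$ blocks $\cQ_{jj'}$. On $\{k<\sigma\}$, \eqref{eq:hw} for $\tilde a_k$ and H\"older's inequality give
\[
\E_k\langle\zeta_k,\cQ\zeta_k\rangle=\frac{\tau^2\eta_G}{n^2}\sum_{j,j'}\tr(\cQ_{jj'})\,(\E_k\tilde f_k^T\tilde f_k)_{jj'}+O\big(\|\cQ\|_{\rm HS}/n^2\big).
\]
Here $\E_k\tilde f_k^T\tilde f_k=\tilde F_k+O(\delta_k)$. By Lemma~\ref{lem:conc}, $\tr(\cQ_{jj'})/n$ is within $O_*(n^{-1/2})$ of its bounded mean. Hence, on $\{k<\sigma\}$,
\begin{equation}\label{eq:qv}
\big|\E_k\langle\zeta_k,\cQ\zeta_k\rangle-\E\langle\omega_k,\cQ\omega_k\rangle\big|\le C\delta_k/n+O_*(n^{-3/2}).
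\end{equation}

\emph{Step 2: the linear part.} Let $X_k^\circ=\Psi_{0,k}X_0+\sum_{l<k}\Psi'_{l,k}\zeta_l$. We claim that for admissible $\Phi$, on $\{k\le\sigma\}$,
\begin{equation}\label{eq:lin}
\big\|(\Phi X_k^\circ)^T\Phi X_k^\circ-\E(\Phi Y_k)^T\Phi Y_k\big\|\le\frac Cn\sum_{l<k}\delta_l+O_*(n^{-1/2}).
\end{equation}
Put $\cT_l=\Phi\Psi'_{l,k}$ and $\mathsf X_j=\Phi\Psi_{0,k}X_0+\sum_{l<j}\cT_l\zeta_l$, so that $\mathsf X_k=\Phi X_k^\circ$. Burkholder's inequality gives $\Phi'\mathsf X_j=O_*(1)$ for every admissible $\Phi'$. Now
\[
\mathsf X_k^T\mathsf X_k=\mathsf X_0^T\mathsf X_0+\sum_{l<k}\big(\mathsf X_l^T\cT_l\zeta_l+(\cT_l\zeta_l)^T\mathsf X_l\big)+\sum_{l<k}(\cT_l\zeta_l)^T\cT_l\zeta_l .
\]
The first term is within $O_*(n^{-1/2})$ of its mean, by Lemma~\ref{lem:conc}(b).

The entries of $\mathsf X_l^T\cT_l\zeta_l$ are the numbers $\langle\cT_l^*[\mathsf X_le^Te'],\zeta_l\rangle$. They are martingale differences of size $O_*(1/n)$, so the first sum is $O_*(n^{-1/2})$.

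In the last sum, each entry of a summand is $O_*(1/n)$ and has the form $\langle\zeta_l,\cQ\zeta_l\rangle$ with $\cQ$ admissible. Replacing the summands by their conditional means costs $O_*(n^{-1/2})$. Then \eqref{eq:qv} gives \eqref{eq:lin}.

\emph{Step 3: the feedback.} On $\{k\le\sigma\}$, \eqref{eq:step} gives
\begin{equation}\label{eq:duh}
X'_k-X_k^\circ=\sum_{l<k}\Psi'_{l,k}\big[\tfrac1nX'_l\Delta_l+r_l\big],
\end{equation}
and $\delta_l\le n^{-1/4}$ for $l<k$. For admissible $\Phi$, the operator norm bound of Lemma~\ref{lem:conc}(a) shows that $\Phi(X'_k-X_k^\circ)=O_*(n^{-1/5})$ on this event. Combine this with \eqref{eq:lin} and the inequality $x\le1+x^3$ for $x\ge0$. We obtain, with a deterministic constant $C$,
\begin{equation}\label{eq:apriori}
\|\Phi X_k^\circ\|+\|\Phi X'_k\|\le C+O_*(n^{-1/2})\qquad\text{on }\{k\le\sigma\}.
\end{equation}
Apply this at time $l$ to the words $X\mapsto\Psi'_{l,k}[Xe^Te']$. It gives $\|\Psi'_{l,k}[X'_l\Delta_l]\|\le C\delta_l+O_*(n^{-1/2})$ on $\{l<\sigma\}$. Inserting this in \eqref{eq:duh},
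\begin{equation}\label{eq:close}
\|X'_k-X_k^\circ\|\le\frac Cn\sum_{l<k}\delta_l+O_*(n^{-1/2})\qquad\text{on }\{k\le\sigma\}.
\end{equation}

Take $\Phi$ to be the identity in \eqref{eq:lin} and \eqref{eq:apriori}. Together with \eqref{eq:close} and Lemma~\ref{lem:cavity}, they yield
\[
\delta_k\le\frac Cn\sum_{l<k}\delta_l+O_*(n^{-1/2}).
\]
Gr\"onwall's inequality for the $L^p$ norms gives $\delta_k=O_*(n^{-1/2})$. Hence $\mathbb P(\sigma<\infty)\le\sum_k\mathbb P(\delta_k>n^{-1/4})\le C_pn^{1-p/4}$ for every $p$.

Finally, split $y_i^TX'_k$ into three parts. On $\{k\le\sigma\}$, the part $y_i^T(X'_k-X_k^\circ)$ is $O_*(1)$ by \eqref{eq:close}. The part $y_i^T\Psi_{0,k}X_0$ is $O_*(w_i)$ by Lemma~\ref{lem:cavity}. The entries of the remaining part are sums of martingale differences $\langle(\Psi'_{l,k})^*[y_ie],\zeta_l\rangle$. Each of these is $O_*(w_in^{-1/2})$ by Lemma~\ref{lem:conc}(a), so their sum is $O_*(w_i)$.
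\end{proof}

It remains to show that the basis $W_k$ does not rotate away from $W'_k$.

\begin{lemma}\label{lem:gauge}
For $k\le k_*$, $M_k-\bar M_k=O_*(n^{-1/2})$.
\end{lemma}
\begin{proof}
Both matrices are bounded, so by Lemma~\ref{lem:compare} we may work on $\{\sigma=\infty\}$. There $y_{i_k}^TW'_k=O_*(w_{i_k})$ and $\tilde y_k^TW'_k=O_*(1)$. It follows that $Z'_{k+1}-Z'_k=O_*(w_{i_k}/n)$.

Write $W_k=\Pol(W'_k)\varrho_k$, where $\varrho_k$ is orthogonal and $\varrho_0=I$. We have
\[
\mathsf D_k\Pol(W'_k)=\Pol(W'_{k+1})E_k,\qquad E_k=Z_{k+1}'^{1/2}(I+H_k/n)^{-1}Z_k'^{-1/2},
\]
and therefore $\varrho_{k+1}=\Pol(E_k)\varrho_k$.

The matrix $E_k$ is within $Cn^{-1/4}$ of $I$. Near $I$, the map $\Pol$ is Lipschitz and sends symmetric matrices to $I$. Thus $\|\Pol(E_k)-I\|\le C\|E_k-E_k^T\|$. Now
\[
E_k-I=\big[Z_{k+1}'^{1/2}-Z_k'^{1/2}\big]Z_k'^{-1/2}+Z_{k+1}'^{1/2}\big[(I+H_k/n)^{-1}-I\big]Z_k'^{-1/2}.
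\]
The two matrices in square brackets are symmetric and $O_*(w_{i_k}/n)$. The other factors are $I+O_*(n^{-1/2})$. Hence $E_k-E_k^T=O_*(w_{i_k}n^{-3/2})$.

Summing over the steps gives $\varrho_k-I=O_*(n^{-1/2})$. So $W_k-W'_k=O_*(n^{-1/2})$, and the claim follows from Lemma~\ref{lem:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\Omega=C_1+1$. Hypothesis \eqref{eq:boot} is empty for $k_*=0$. Suppose that it holds for some $k_*$, and let $n$ exceed a threshold that does not depend on $k_*$.

Lemma~\ref{lem:cavity} bounds $\bar G$ and $\bar M$ by $\Omega$ up to time $k_*$. If $k_*<K$, it also places $F_{\cH_{k_*}}(k_*,k_*)$ within $o(1)$ of a positive semidefinite matrix. Lemma~\ref{lem:gauge} and $\|M_{k_*}\|\le D$ give $\|\bar M_{k_*}\|\le2D$. So \eqref{eq:boot} passes to $k_*+1$, and the induction reaches $K$. Lemma~\ref{lem:gauge} is then the theorem for deterministic $X_0$ and $M_0^*=M_0$.

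In general, condition on $X_0$. Every feasible matrix is the Gram matrix of some initial state, so the recursions started from $M_0$ and from $M_0^*$ are both bounded by $\Omega$. By (L), (A.4) and Gr\"onwall's inequality, they differ by at most $C\|M_0-M_0^*\|$.
\end{proof}

\section{Proof of the continuous-time limit}\label{app:limit}
\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Local solution.} For each schedule and each $b$, the function $t\mapsto\langle b^{|\cH|}\rangle_t$ is locally bounded. By (L), Picard iteration on bounded Borel functions gives a unique solution of \eqref{eq:cont} on a maximal interval $[0,T_*)$. If $T_*<\infty$, the solution is unbounded there.

Fix $T'<\min(T_*,T+1)$. On $[0,T']$, the solution is clearly Lipschitz in its later time argument and along the diagonal. To treat the earlier argument, fix $s<s'$ and put
\[
\Delta(t)=\|G(s,t)-G(s',t)\|+\|M(s,t)-M(s',t)\|\qquad(t\ge s').
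\]
If $\cH$ misses $[s,s']$, the drifts at $(s,u)$ and $(s',u)$ differ by at most $b^{1+|\cH|}(s'-s+\sup_{[s',u]}\Delta)$. For all three schedules,
\[
\int_0^{T'}\big\langle b^{1+|\cH|}1\{\cH\cap[s,s']\ne\emptyset\}\big\rangle_u\,du\le C(s'-s).
\]
Gr\"onwall's inequality gives $\Delta(t)\le C(s'-s)$.

\emph{Clocks.} Give the $m$ samples i.i.d.\ sets of times $\cC_i\subset[0,\infty)$, as follows.
\begin{itemize}
\item Cyclic: the set $\{\theta+j\alpha:j\ge0\}$, with $\theta$ uniform on $[0,\alpha)$.
\item Reshuffling: one independent uniform point in each interval $[j\alpha,(j+1)\alpha)$.
\item With replacement: a Poisson process of rate $1/\alpha$.
\end{itemize}
List all these times as $t_0<t_1<\cdots$, and let $i_k$ be the owner of $t_k$. This produces the required schedule, up to a relabelling of the i.i.d.\ samples in the cyclic case.

Let $\phi$ be an entry of one of the drifts, evaluated on the solution, or the constant $1$. For $s\le t\le T'$ put
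\[
\psi_{s,t}(\cC)=\sum_{u\in\cC\cap[s,t)}\phi(s,u;\cC\cap[0,u)).
\]
Then $\alpha\,\E\psi_{s,t}(\cC)=\int_s^t\langle\phi(s,u;\cH)\rangle_u\,du$; in the Poisson case this is the Mecke formula. Let $\varepsilon$ be the supremum, over $s,t$ and $\phi$, of $|\frac1n\sum_i(\psi_{s,t}(\cC_i)-\E\psi_{s,t})|$. Taking $\phi=1$ shows that $|t_k-k/n|\le\varepsilon$ whenever $t_k\le T'$.

The functions $\psi_{s,t}$ have the envelope $\bar\psi=b^{1+|\cC\cap[0,T']|}$. Let $s$ and $t$ range over two intervals of length $h$. By the Lipschitz property, $\psi_{s,t}$ oscillates by at most $C\bar\psi\cdot(h+1\{\cC\text{ meets one of the intervals}\})$, which has $L^2$ norm $O(\sqrt h)$. The $L^2$ bracketing numbers $N_{[\,]}(x)$ are thus polynomial in $1/x$. The maximal inequality for empirical processes \cite[Corollary 19.35]{vdv} gives
\[
\E\varepsilon\le\frac C{\sqrt m}\int_0^{\|\bar\psi\|_{L^2}}\sqrt{1+\log N_{[\,]}(x)}\,dx\le\frac C{\sqrt n}.
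\]

\emph{The tail condition.} By Chebyshev's inequality, with probability $1-O(1/n)$ the first $n(T+1)$ clock times lie in $[0,T+2]$. Among these steps, sample $i$ is then used at most $N'_i=|\cC_i\cap[0,T+2]|$ times. The $N'_i$ are i.i.d.\ with all exponential moments finite. For each integer $b$, Chebyshev's inequality provides $\kappa(b)$ such that
\[
\mathbb P\Big(\frac1n\sum_iN'_ib^{N'_i}>\kappa(b)\Big)\le\frac{2^{-b}}n .
\]
So (A.4) holds with horizon $T+1$ on an event $\mathcal E$ of probability $1-O(1/n)$. On $\mathcal E$, Theorem~\ref{thm:main} bounds $(\bar G,\bar M)$ by a constant $\Omega$ that does not depend on $T'$.

\emph{Comparison.} The drifts depend on the times only through their order and the values of the state. Hence the arrays $G(t_l,t_k)$, $M(t_l,t_k)$ satisfy the summed form of \eqref{eq:rec} up to $C\varepsilon$. On $\mathcal E$, (L) and Gr\"onwall's inequality give
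\[
\|\bar G(l,k)-G(t_l,t_k)\|+\|\bar M(l,k)-M(t_l,t_k)\|\le C\varepsilon
\]
for $l\le k\le n(T+1)$ with $t_k\le T'$. Letting $n\to\infty$ shows that the solution is bounded by $\Omega$ on $[0,T']$. As $\Omega$ does not depend on $T'$, we get $T_*>T+1$. Since $T$ is arbitrary, $T_*=\infty$.

Now take $T'=T+\frac12$. On $\mathcal E\cap\{\varepsilon<\frac12\}$ we have $t_K\le T'$, and so $\|\bar M_k-M(k/n)\|\le C\varepsilon$ for $k\le K$. Apply Theorem~\ref{thm:main} conditionally on the clocks. The complementary event has probability $O(n^{-1/2})$, and $M_k-M(k/n)$ is bounded on it.
\end{proof}

\section{Proofs for the finite dataset results}\label{app:finite}
Write $\eta=\eta_T$. By uniqueness and the symmetry $V\mapsto-V$, we have $P=R=0$ at all times. Thus $A=A_{WW}J$ and $G=\diag(1,1,G_{WW})$. The first column of $\phi_2$ vanishes, so $M_{UW}(t,u)=Q(u)$ for $u\le t$. Therefore
\begin{equation}\label{eq:Q}
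\begin{aligned}
\dot Q(t)&=\Big\langle A_{WW}Q(t)+\tau(\lambda+\eta)\sum_{u\in\cH[t]}Q(u)\Gamma_{WW}(u,t)\Big\rangle_t,\\
A_{WW}&=-\tfrac12\tau^2\eta_G^2-\tau\big(1+\tfrac\beta2\big)F_\cH(t,t)_{WW}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
Before time $\alpha$ the history is empty, and $q$ is stationary for \eqref{eq:ode}. On this interval $A_{WW}=-\tau(\lambda+\eta)$. With $x=e^{-\tau\lambda(t-s)}$, solving \eqref{eq:cont} gives
\[
G_{WW}(s,t)=x,\qquad M_{WW}(s,t)=q^2+(1-q^2)x .
\]
For $\cH=\{s\}$ and $t=\alpha$ we then have $\Gamma_{WW}(s,t)=\beta x$ and
\[
F_\cH(t,t)_{WW}=(\lambda q^2+\eta)(1+\beta^2x^2)+2\beta x\big((\lambda+\eta)q^2+\eta(1-q^2)x\big).
\]
Insert this in \eqref{eq:Q} and use $(2+\beta)q^2=2-2\lambda_0/\lambda$. The expression inside the average becomes $-\tau\beta q(h_1x+h_2x^2)$. As $t\downarrow\alpha$, the single earlier visit $s$ tends to $0$ under cyclic training, and it is uniform on $[0,\alpha)$ under reshuffling. Averaging $x^j$ gives $x_j$.
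\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Removing the normalization.} Equation \eqref{eq:Q} is linear in $Q$ once its coefficients are given, and these depend continuously on $q$. So $\chi$ solves \eqref{eq:Q} with $\chi(0)=1$ and the coefficients of the solution for $q=0$. For that solution, set
\begin{gather*}
z(t)=\exp\Big(-2\int_0^t\langle A_{WW}\rangle_u\,du\Big),\qquad\psi=\sqrt z\,\chi,\qquad g(s,t)=\sqrt{z(t)/z(s)}\,G_{WW}(s,t),\\
\mathsf Z(s,t)=\sqrt{z(s)z(t)}\,M_{WW}(s,t),\qquad\mathsf F(s,t)=\sqrt{z(s)z(t)}\,\langle F_\cH(s,t)_{WW}\rangle_{\max(s,t)} .
\end{gather*}
The rescaled quantities satisfy the same equations with $A$ deleted. In particular, with $\ell(t)=\mathsf F(t,t)$,
\begin{equation}\label{eq:ZF}
\partial_t\mathsf Z(s,t)=\tau\mathsf F(s,t)\quad(t>s),\qquad\mathsf Z(t,t)=z(t),\qquad\dot z=(2\tau+\tau^2\eta)\ell+\tau^2\eta_G^2z .
\end{equation}

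\emph{The response.} Let $\pi$ be the Marchenko--Pastur law that is the limiting spectrum of $\frac\eta m\sum_ia_ia_i^T$. Its right edge is $\theta_+=\eta(1+\alpha^{-1/2})^2$. For $\theta>\theta_+$, put
\[
g_j(t)=\int x^je^{\tau xt}\,d\pi(x),\qquad\mathsf m_j(\theta)=\int\frac{x^j}{\theta-x}\,d\pi(x).
\]
The Marchenko--Pastur equation is the first identity below. The others follow from $\mathsf m_1=\theta\mathsf m_0-1$ and $\mathsf m_2=\theta\mathsf m_1-\eta$:
\begin{equation}\label{eq:mp}
\mathsf m_1=\eta\mathsf m_0\Big(1+\frac{\mathsf m_1}\alpha\Big),\qquad
\theta=\eta\Big(1+\frac1{\mathsf m_1}\Big)\Big(1+\frac{\mathsf m_1}\alpha\Big),\qquad
\mathsf m_2=\eta\mathsf m_1\Big(1+\frac{1+\mathsf m_1}\alpha\Big).
\end{equation}
On $(\theta_+,\infty)$, the function $\mathsf m_1$ decreases from $\sqrt\alpha$ to $0$.

Let $\gamma=\delta_0+\sum_{r\ge1}(\beta g_0/\alpha)^{*r}$, where $\delta_0$ is the Dirac mass and $*$ is convolution on $[0,\infty)$. Its Laplace transform at $\tau\theta$ is $1+\mathsf m_1/\alpha$, so \eqref{eq:mp} gives $\beta\,\gamma*g_0=\tau g_1=\dot g_0$. For the response $g_0(t-s)$, the Mecke formula gives
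\[
\Big\langle\sum_{u\in\cH[t]}h(u)\Gamma(u,t)\Big\rangle_t=(\gamma*h)(t)
\]
for every locally bounded $h$. Hence $g_0(t-s)$ solves the equation for $g$, and by uniqueness it equals $g$. It follows that $\dot\psi=\tau(\lambda+\eta)\gamma*\psi$, or equivalently
\begin{equation}\label{eq:psi}
\psi=g_0+\frac{\tau\lambda}\eta\,g_1*\psi .
\end{equation}

\emph{The norm.} The kernel $\mathsf Z$ is positive semidefinite, by Lemma~\ref{lem:cavity} and Appendix~\ref{app:limit}. Let $\xi$ be a centered Gaussian process with covariance $\eta\mathsf Z$, independent of the Poisson process $\cH$. By \eqref{eq:F}, $\mathsf F(s,t)=\E f_sf_t$, where
\[
f_t=\xi_t+\beta\sum_{u\in\cH,\ u<t}g_0(t-u)f_u .
\]
In terms of the compensated Poisson process $\tilde N$, this reads $f_t=(\gamma*\xi)(t)+\tau\int_{[0,t)}g_1(t-u)f_u\,d\tilde N_u$. The isometry for Poisson integrals gives
\begin{equation}\label{eq:FF}
\mathsf F(s,t)=\eta\big((\gamma\otimes\gamma)*\mathsf Z\big)(s,t)+\frac{\tau^2}\alpha\int_0^{s\wedge t}g_1(s-u)g_1(t-u)\ell(u)\,du .
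\end{equation}

We next show that, as functions of $(s,t)$,
\begin{equation}\label{eq:id}
\eta(\gamma\otimes\gamma)*g_0(s+t)=g_1(s+t),\qquad
\eta(\gamma\otimes\gamma)*g_1(s+t)+\frac{g_1(s)g_1(t)}\alpha=g_2(s+t).
\end{equation}
Let primes denote values at $\theta'$. The double Laplace transform of $g_j(s+t)$ at $(\tau\theta,\tau\theta')$ is $(\mathsf m_j-\mathsf m_j')/(\tau^2(\theta'-\theta))$. With $\varpi=\eta(1+\mathsf m_1/\alpha)(1+\mathsf m_1'/\alpha)$, the two identities become
\[
\varpi(\mathsf m_0-\mathsf m_0')=\mathsf m_1-\mathsf m_1',\qquad
\varpi(\mathsf m_1-\mathsf m_1')+\frac{\mathsf m_1\mathsf m_1'(\theta'-\theta)}\alpha=\mathsf m_2-\mathsf m_2'.
\]
Both follow on substituting \eqref{eq:mp}.

The linear Volterra system \eqref{eq:ZF}, \eqref{eq:FF} with $z(0)=1$ has a unique solution. By \eqref{eq:id} and $\dot g_j=\tau g_{j+1}$, it is
\[
\begin{bmatrix}\mathsf Z\\\mathsf F\end{bmatrix}(s,t)=\begin{bmatrix}g_0\\g_1\end{bmatrix}(s+t)+\tau^2\int_0^{s\wedge t}\begin{bmatrix}\eta_G^2g_0&g_1\\\eta_G^2g_1&g_2\end{bmatrix}(s+t-2u)\begin{bmatrix}z(u)\\\ell(u)\end{bmatrix}du .
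\]
For $s=t$, this is a renewal system for $(z,\ell)$ with a nonnegative kernel. The Laplace transform of the kernel at $2\tau\theta$ is
\[
\mathcal K(\theta)=\frac\tau2\begin{bmatrix}\eta_G^2\mathsf m_0&\mathsf m_1\\\eta_G^2\mathsf m_1&\mathsf m_2\end{bmatrix}.
\]

\emph{Growth rates.} The kernel in \eqref{eq:psi} has Laplace transform $\lambda\mathsf m_1(\theta)/\eta$ at $\tau\theta$. If $\alpha\lambda^2\le\eta^2$, this is less than one for every $\theta>\theta_+$, so $\psi=O(e^{\tau\theta t})$ for every such $\theta$. Also $z(t)\ge g_0(2t)=e^{(2\tau\theta_++o(1))t}$. Since $\chi=\psi/\sqrt z$, learning does not start.

If $\alpha\lambda^2>\eta^2$, there is a $\theta_\lambda>\theta_+$ with $\mathsf m_1(\theta_\lambda)=\eta/\lambda$. By the key renewal theorem, $e^{-\tau\theta_\lambda t}\psi(t)$ has a finite positive limit. So learning starts exactly when $z=O(e^{2\tau\theta t})$ for some $\theta<\theta_\lambda$.

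Suppose that $\mathcal K(\theta_\lambda)$ has spectral radius less than one. The same then holds at some $\theta\in(\theta_+,\theta_\lambda)$, and the Neumann series of the renewal system gives this bound on $z$.

Conversely, suppose that the bound holds. Since $0\le2\tau\ell\le\dot z$, the Laplace transform $v$ of $(z,\ell)$ at $2\tau\theta_\lambda$ is finite. It is positive and satisfies $v>\mathcal K(\theta_\lambda)v$ entrywise, so the spectral radius is less than one.

Finally, \eqref{eq:mp} gives
\[
\mathsf m_0(\theta_\lambda)=\frac1{\lambda+\eta/\alpha},\qquad\mathsf m_2(\theta_\lambda)=\frac{\eta^2}\lambda\Big(1+\frac{\lambda+\eta}{\alpha\lambda}\Big).
\]
Thus $\mathcal K(\theta_\lambda)$ has the same trace and determinant as \eqref{eq:thr}, and hence the same eigenvalues.
\end{proof}

\end{document}
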